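# Undecidability of Properness for Black-Box Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box loss evaluates a generative model from $n$ draws of the model and $m$ draws of the target. Some such losses, including the unbiased squared loss, are given by one finite table that applies to domains of every size. We ask whether properness can be determined from the table, which may depend on which draws coincide and on a finite label attached to each draw. We answer this for every pair of sample sizes: the problem is decidable if and only if $n=1$, or $m=1$ and $n\le 3$. With two draws from each distribution, no algorithm can even distinguish losses that are strictly proper on every domain from losses that sometimes rank the target below a model with disjoint support. We also find the exact threshold for deciding whether a two-sample test is unbiased. Finally, we show that labels can be dispensed with at a larger, fixed sample size.

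## 1 Introduction

Many generative models can be sampled but do not reveal their probabilities. Frongillo, Kimpara and Waggoner [8] therefore study losses that see only $n$ i.i.d. draws from a model $p$ and $m$ i.i.d. draws from a target $q$. Such a loss is *black-box proper* if $p=q$ minimizes its expectation.

They show that two draws from each side suffice to implement $\|p-q\|^2$. The loss only counts coincidences among the four draws, so one table is strictly proper on all finite domains. They also show that the expectations of black-box proper losses are the proper divergences that are polynomials of degree at most $n$ in $p$ and $m$ in $q$ [8, Theorem 2]. This does not say which polynomials are proper, and they propose studying the properness of existing losses as future work.

One would like to complete their characterization with a test for properness, or at least with a list of constructions that generates all proper tables. This paper determines the sample sizes at which that can be done.

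**Our results.** We consider losses that depend on which draws are equal and on a finite *label* of each draw, such as the first token of a sentence or the output of a fixed classifier. Call such a loss *universally proper* if it is proper on every finite domain. Theorem 1 classifies the problem of deciding universal properness.

| | $n=1$ | $n=2,3$ | $n\ge4$ |
|---|---|---|---|
| $m=1$ | decidable | decidable | undecidable |
| $m\ge2$ | decidable | undecidable | undecidable |

Thus undecidability begins at the four draws used by the squared loss. At this sample size, no sound system of finite certificates covers all strictly proper tables. No computable function of the table bounds the first domain size at which properness fails. The failure can also be severe, with the loss preferring a model that never produces a possible output of the target.

Second, we consider losses whose expectation must be nonnegative and vanish at $p=q$. These correspond to unbiased two-sample tests. Here $(2,2)$ is decidable, and undecidability begins at $(2,3)$ and $(3,2)$ (Theorem 2).

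Finally, we remove the labels. Properness remains undecidable at a fixed, larger sample size, even with one target draw or with two model draws (Theorem 3).

### 1.1 Related Work

We work in the framework of [8]. For $m=1$ it is closely related to fair scores for ensemble forecasts [7]. McCormack [12] uses polynomial power functions to characterize when unbiased multinomial tests exist. To our knowledge, deciding properness or unbiasedness across all domain sizes has not been studied.

The closest results concern polynomial inequalities in unboundedly many variables. Hatami and Norin [11] reduced Hilbert's tenth problem to inequalities between graph densities. Their method was extended to weighted graphs [3] and to power sums in several groups of variables [1]. Debus and Schabert [5] recently used a rounding argument to prove undecidability for a single group of variables. We take from this literature the strategy of penalizing distance from integer configurations.

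Those results concern nonnegativity. One can turn nonnegativity of $F$ into properness through the divergence $F(q)\|p-q\|^2$, but this uses $\deg F+1$ target draws. At $m=2$ it allows only affine $F$. To reach the exact threshold, we instead encode integers in the interaction between $q$ and the deviation $p-q$.

For $m=1$, properness is a convexity condition. When the number of variables is given, convexity is decidable, and symmetry makes it cheaper [10]. Ahmadi, Olshevsky, Parrilo and Tsitsiklis [2] proved it NP-hard for quartics. Section 4.3 follows their plan of placing a hard form inside a Hessian and dominating the unwanted terms with a convex correction. Our remark on approximation in Section 6 uses random binning, as in Levin and Chandrasekaran [6].

## 2 Background

Let $\mathbb N=\{0,1,2,\dots\}$ and let $\mathcal K$ be a finite set of labels. Put $\mathcal X_k=\mathcal K\times\{1,\dots,k\}$ and $\mathcal X=\bigcup_k\mathcal X_k$. Every finite domain labeled by $\mathcal K$ embeds in some $\mathcal X_k$. We write $x\in c$ when $x$ has label $c$.

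Let $\Delta_k$ be the set of distributions on $\mathcal X_k$, let $\Delta=\bigcup_k\Delta_k$, and let $\delta_x$ be the point mass at $x$. A *direction* is a finitely supported $v\in\mathbb R^{\mathcal X}$ whose entries sum to zero. For any finitely supported vector we write $v(c)=\sum_{x\in c}v_x$. Norms are Euclidean. The first and second derivatives of $G$ at $q$ along $v$ are $G'(q)[v]$ and $G''(q)[v]$.

We use two classical facts from logic, stated in Appendix A.

### 2.1 The classical approach: proper losses

The standard construction of proper scoring rules [9, 13] associates to a function $G$ the expected loss
$$\ell_G(p,q)=-G(p)-G'(p)[q-p].$$
For polynomial $G$, Taylor's formula gives
$$\ell_G(p,q)-\ell_G(q,q)=\int_0^1(1-\theta)\,G''\big(p+\theta(q-p)\big)[q-p]\,d\theta .\tag{1}$$
If $G''(q)[v]>0$ for all $q\in\Delta$ and all nonzero directions $v$, then (1) is positive whenever $p\neq q$. If $G''(q)[v]<0$ for some $q$ and $v$, then (1) is negative for some pair. To see this, choose $k$ covering both supports, move $q$ slightly into the relative interior of $\Delta_k$, and take $p=q+\epsilon v$ for small $\epsilon$.

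## 3 Universal Properness

### 3.1 Basic definitions

**Definition 3.1.** The *pattern* of a tuple of points records the label of each entry and which entries are equal. An $(n,m)$ *pattern loss* is a rational-valued function $L(x_1,\dots,x_n;y_1,\dots,y_m)$ that depends only on the pattern of its arguments.

A pattern loss is specified by a finite table, and this table is the input to our decision problems. Its expected loss and *gap* are
$$\bar L(p,q)=\sum L(x_1,\dots,x_n;y_1,\dots,y_m)\prod_i p_{x_i}\prod_j q_{y_j},\qquad D_L(p,q)=\bar L(p,q)-\bar L(q,q).$$
Averaging $L$ over the orderings of each sample preserves $\bar L$ and gives a function of two histograms, as in [8].

**Definition 3.2.** $L$ is *universally proper* if $D_L(p,q)\ge0$ for all $p,q\in\Delta$. It is *universally strictly proper* if the inequality is strict whenever $p\ne q$.

A *moment* of bidegree $(i,j)\neq(0,0)$ is a sum $\sum_{x\in c}p_x^iq_x^j$. Bidegrees add under products. A *moment polynomial* of bidegree at most $(n,m)$ is a rational combination of products of moments, each product having bidegree at most $(n,m)$ coordinatewise.

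**Lemma 1.** From a moment polynomial $\ell$ of bidegree at most $(n,m)$, one can compute an $(n,m)$ pattern loss with $\bar L=\ell$. In particular, this applies with $m=1$ to $\ell_G$, when $G$ is a moment polynomial of degree at most $n$ in one distribution.

*Proof.* The moment $\sum_{x\in c}p_x^iq_x^j$ is the probability that $i$ model draws and $j$ target draws all coincide and have label $c$. For a product, multiply these indicators on disjoint sets of draws. Then extend linearly. For the last assertion, differentiation along $q-p$ replaces one factor $\sum p_x^i$ by $i\sum p_x^{i-1}q_x-i\sum p_x^i$. ∎

### 3.2 Proof of concept: a perturbed squared loss

Properness can depend on the domain size even for very simple tables.

**Claim 1.** Take two labels and a rational $\theta>0$. Let $\kappa(x,x')=\mathbf 1\{x=x'\}-\theta\,\mathbf 1\{x,x'\text{ both have label }1\}$. The $(2,1)$ loss $\kappa(x_1,x_2)-2\kappa(x_1,y_1)$ is proper on $\mathcal X_k$ if and only if $k\le2/\theta$.

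*Proof.* With $v=p-q$, the gap is $\|v\|^2-\theta\,v(1)^2$. Since $v(2)=-v(1)$, Cauchy–Schwarz gives $\|v\|^2\ge 2v(1)^2/k$. Equality holds when $p$ is uniform on the first label and $q$ on the second. ∎

We will repeatedly use the mechanism in this example. Spreading mass over many points preserves label totals while making sums of squares negligible.

### 3.3 Characterization of the decidable sample sizes

**Theorem 1.** Fix $n,m\ge1$. Universal properness of $(n,m)$ pattern losses is decidable if and only if $n=1$, or $m=1$ and $n\le3$.

In every other case, there are a fixed label set and an algorithm that converts a Turing machine into a loss $L$ with the following properties.

1. If the machine never halts, then $L$ is universally strictly proper.
2. If it halts, then $L$ is not universally proper. When $n,m\ge2$, there are moreover $p,q$ with disjoint supports such that $\bar L(p,q)<\bar L(q,q)$.

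A loss may ignore draws, so the negative part reduces to $(2,2)$ and $(4,1)$. We treat these in Section 4.

*Proof of the decidable cases.* Let $g_x(q)=\frac{\partial\bar L}{\partial p_x}(q,q)$. Call $L$ *stationary* if $g_x(q)=g_{x'}(q)$ for all $x,x'$ and all $q\in\Delta$. A universally proper loss is stationary, by first-order optimality in the relative interior of each $\Delta_k$ and continuity.

Stationarity is an identity between forms of degree $n+m-1$ in $q$. Each coefficient comparison involves at most $n+m+1$ points and depends only on their pattern. It can therefore be checked on $\mathcal X_{n+m+1}$. Assume from now on that it holds.

If $n=1$, then $\bar L$ is linear in $p$. Stationarity gives $D_L=0$, so $L$ is universally proper.

Now let $m=1$ and $n\in\{2,3\}$, and put $G(q)=-\bar L(q,q)$. Stationarity and linearity in $q$ give $G'(p)[q-p]=\bar L(p,p)-\bar L(p,q)$. Thus $\bar L=\ell_G$, and we must decide whether $G''\ge0$.

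On the affine hull of $\Delta_k$, choose coordinates with origin $q$. If $G$ has degree $e\ge2$ there, with leading form $G_e$, then $\ell_G(\cdot,q)$ has leading form $(e-1)G_e$. Hence $e\le n\le3$, and $G''(q)[v]$ is affine in $q\in\Delta_k$. So it suffices to test $q=\delta_y$, for one $y$ of each label.

The coefficient of $v_xv_{x'}$ in $G''(\delta_y)[v]$ depends only on the pattern of $(x,x',y)$. We can therefore compute rationals $\alpha_c$ and a rational quadratic form $Q$ with
$$G''(\delta_y)[v]=\sum_c\alpha_c\sum_{x\in c,\,x\ne y}v_x^2+Q\Big(v_y,\big(\textstyle\sum_{x\in c,\,x\ne y}v_x\big)_c\Big).$$
This is nonnegative for every direction if and only if all $\alpha_c\ge0$ and $Q$ is nonnegative on vectors summing to zero. Sufficiency is clear. For necessity, first take $v=\delta_x-\delta_{x'}$ with distinct $x,x'\ne y$ of the same label. Then spread any prescribed label totals over $M$ points each and let $M\to\infty$. Both conditions can be checked by linear algebra. ∎

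## 4 Undecidability

By Fact 1, we may start from a system $f_1=\dots=f_J=0$ of integer equations of degree at most two, in a fixed number $r$ of unknowns over $\mathbb N$. Choose integer quadratic forms
$$\hat f_j(w)=\sum_{i,l=0}^r f_{jil}\,w_iw_l\qquad\text{with}\qquad \hat f_j(1,N_1,\dots,N_r)=f_j(N_1,\dots,N_r).$$
Let $B=\max\{1,\max_j\sum_{i,l}|f_{jil}|\}$ and $\gamma=1/(100B)$.

### 4.1 Encoding integers

We use $2r+6$ labels:

- a *unit* label $0$;
- *counting* labels $1,\dots,r$, whose points form the set $T$;
- $r+4$ *auxiliary* labels;
- one *slack* label.

The target will encode $N_i$ as a number of atoms of label $i$, each as heavy as the whole unit label. The model's deviation on the auxiliary labels will hold the intermediate values needed to check the equations.

Define linear maps $w(v)=(v(0),\dots,v(r))$ and $a(v)=(2v(c))_{c\text{ auxiliary}}$. Given $q\in\Delta$ and a direction $v$, abbreviate
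$$w=w(q),\quad t=w_0,\quad a=a(q),\quad d=w(v),\quad s=a(v)=(\sigma,z_0,\dots,z_r,\tau,u).$$
The coordinates of $a$ are written $a_\sigma,a_{z_0},\dots,a_u$, and their sum is $A$. Note that $\|a\|\le A\le2$ and $\|w\|\le1$.

The *residuals* are
$$z_i-\sigma w_i\ \ (0\le i\le r),\qquad \tau-z_0t,\qquad u-\tau t,\qquad \sum_{i,l}f_{jil}\,z_iw_l\ \ (1\le j\le J).$$
Each has the form $R(s,w)=\lambda_R(s)+\beta_R(s,w)$, with $\lambda_R$ linear and $\beta_R$ bilinear. Let $b$ be twice the sum of the squares of all their coefficients. By Cauchy–Schwarz, for arbitrary vectors $s,d$ and $\|w\|\le1$,
$$\sum_R\beta_R(s,d)^2\le b\|s\|^2\|d\|^2,\qquad\sum_RR(s,w)^2\le b\|s\|^2.\tag{2}$$
Finally, define two quadratic forms in $v$:
$$P=\sum_{x\in T}\Big[(v_x+\sigma q_x)^2+q_x(v_x+z_0)^2\Big]+\sum_RR(s,w)^2,\qquad U=\sum_{x\notin T}v_x^2 .$$

**Lemma 2.** If the system has no solution, then $P\ge\gamma^2u^2$ for all $q$ and $v$. Moreover, $P-\gamma^2u^2+U>0$ when $v\neq0$.

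*Proof.* Suppose $P<\epsilon^2$, where $\epsilon=\gamma|u|$. Every residual is then smaller than $\epsilon$ in absolute value. From
$$u-\sigma t^3=(u-\tau t)+t(\tau-z_0t)+t^2(z_0-\sigma t)$$
we get $|u-\sigma t^3|\le3\epsilon\le|u|/2$. Hence $0<|u|\le2|\sigma|t^3$. So $t>0$, and we may rescale $v$ to make $\sigma=1$. Then $\epsilon\le2\gamma t^3$.

Write $q_x-t=(v_x+q_x)-(v_x+z_0)+(z_0-t)$. Applying Cauchy–Schwarz to the first two terms gives
$$\sum_{x\in T}q_x|q_x-t|\le3\epsilon .$$
Let $N_0=1$, and for $i\ge1$ let $N_i$ count the points of label $i$ with $q_x>t/2$. In each of the cases $q_x>t/2$ and $q_x\le t/2$,
$$\big|q_x-t\,\mathbf 1\{q_x>t/2\}\big|\le\frac2t\,q_x|q_x-t| .$$
Consequently $|w_i-tN_i|\le6\epsilon/t\le12\gamma t^2\le1$ for all $i$. Since $0\le w_i\le1$, it follows that
$$|\hat f_j(tN)-\hat f_j(w)|\le36B\gamma t^2.$$
The residuals also give $|\hat f_j(w)|\le(1+B)\epsilon\le4B\gamma t^2$. Adding these and dividing by $t^2$ yields $|\hat f_j(N)|\le40B\gamma<1$. Each $\hat f_j(N)$ is an integer, so $(N_1,\dots,N_r)$ solves the system, a contradiction.

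The second assertion now follows if $U>0$. If $U=0$, then $s=0$ and $P\ge\|v\|^2$. ∎

**Lemma 3.** If the system has a solution, then there is $t>0$ such that the following hold for every integer $M\ge1$.

(a) There are $p,q\in\Delta$ with disjoint supports for which $v=p-q$ gives $a=0$, $u=t^3$, $P=0$ and $U\le2/M$.

(b) For the same $q$, some direction gives $d=0$, $u=t^3$ and $P+U\le3/M$.

*Proof.* Let $(N_1,\dots,N_r)$ be a solution and define $t$ by $t(1+\sum_{i=1}^r N_i)=1/2$. Give $q$ exactly $N_i$ atoms of mass $t$ in each counting label $i$. Spread mass $t$ evenly over $M$ unit points and mass $1/2$ over $M$ slack points.

Set $\sigma=1$, $z_i=w_i$, $\tau=t^2$ and $u=t^3$. Let $p$ spread half of each of these values evenly over $M$ points of the corresponding auxiliary label. This uses mass $(3/2+t^2+t^3)/2<1$. Spread the remainder over $M$ new slack points.

All residuals vanish. On $T$ we have $v_x=-q_x$ and $q_x\in\{0,t\}$, so $P=0$. Outside $T$ the entries of $p$ and $q$ are at most $1/M$, so $U\le2/M$. This proves (a).

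For (b), modify $v$ on new points. For each $0\le i\le r$, add $M$ entries equal to $w_i/M$ in label $i$. Also add $M$ slack entries equal to $-1/(2M)$. The result is a direction with the same $s$ and with $d=0$. Since $q$ vanishes on the new points, $P+U$ increases by $(\|w\|^2+1/4)/M\le1/M$. ∎

### 4.2 Two draws from each distribution

We would like the gap to be $P-\gamma^2u^2+U$ at $v=p-q$. However, $P$ contains terms of bidegree $(1,3)$, which need a third target draw. We remove them by antisymmetrizing, and correct the resulting error with a term that vanishes when $a=0$.

*Proof of Theorem 1 for $(2,2)$.* With $v=p-q$, define
$$\begin{aligned}
\rho_x&=p_x\big(1-a_\sigma(q)\big)-q_x\big(1-a_\sigma(p)\big)&&=v_x+\sigma q_x-a_\sigma v_x,\\
\tilde R&=\lambda_R(s)+\beta_R\big(a(p),w(q)\big)-\beta_R\big(a(q),w(p)\big)&&=R(s,w)-\beta_R(a,d).
\end{aligned}$$
Both are affine in $p$ and affine in $q$. Put
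$$\tilde P=\sum_{x\in T}\big[\rho_x^2+q_x(v_x+z_0)^2\big]+\sum_R\tilde R^2$$
and
$$D(p,q)=2\tilde P+4A\big(\|v\|^2+b\|d\|^2\big)+U-\gamma^2u^2.\tag{3}$$

The sums of $\rho_x^2$ and $\tilde R^2$ are moment polynomials of bidegree at most $(2,2)$. Every other term is quadratic in $p-q$, with coefficients of degree at most one in $q$. After expansion, the only products exceeding bidegree $(2,2)$ therefore have bidegree $(0,3)$. Delete these and apply Lemma 1 to obtain a $(2,2)$ loss $L$. The deleted products do not involve $p$, and $D(q,q)=0$, so $D_L=D$.

By $(x+y)^2\le2x^2+2y^2$, the bound (2), and $\|a\|^2\le2A$,
$$P\le2\tilde P+2a_\sigma^2\|v\|^2+2\sum_R\beta_R(a,d)^2\le2\tilde P+4A\big(\|v\|^2+b\|d\|^2\big).$$
Thus $D\ge P-\gamma^2u^2+U$. If the system has no solution, Lemma 2 shows that $L$ is universally strictly proper.

If it has a solution, take the disjointly supported $p,q$ of Lemma 3(a). There $a=0$, so $A=0$ and $\tilde P=P=0$. Hence $D(p,q)\le2/M-\gamma^2t^6$, which is negative for large $M$. ∎

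### 4.3 One draw from the target

With one target draw, $P$ must appear as the second derivative of a quartic. The unwanted terms will again vanish on the face $a=0$. We dominate them with a cubic whose convexity relies on $a\ge0$.

*Proof of Theorem 1 for $(4,1)$.* Define the quartic
$$G_1(q)=\sum_{x\in T}\Big[\frac{q_x^3}6+\frac{(1+a_\sigma+a_{z_0}+a_\sigma^2)\,q_x^2}2+\frac{a_{z_0}^2\,q_x}2\Big]+\frac12\sum_RR(a,w)^2 .$$
Differentiating twice gives $G_1''(q)[v]=P+E$, where
$$\begin{aligned}
E={}&(a_\sigma+a_{z_0}+a_\sigma^2)\sum_Tv_x^2+4a_\sigma\sigma\sum_Tq_xv_x+2a_{z_0}z_0\sum_Tv_x\\
&+\sum_R\big[2R(s,w)\beta_R(a,d)+\beta_R(a,d)^2+2R(a,w)\beta_R(s,d)\big].
\end{aligned}$$
In particular, $E=0$ when $a=0$. We bound its four terms from below.

- The first is nonnegative.
- Since $|\sum_Tq_xv_x|\le\sqrt P+|\sigma|$, the second is at least $-P/2-(8A^2+4A)\sigma^2\ge-P/2-20A\|s\|^2$.
- The third is at least $-2rA\|s\|\|d\|$.
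- By (2) and Cauchy–Schwarz, the fourth is at least $-4bA\|s\|\|d\|$.

Because $A\le2$, we have $A\|s\|\|d\|\le A\|s\|^2+\|d\|^2$. With $C=20+2r+4b$, it follows that
$$E\ge-P/2-C\big(A\|s\|^2+\|d\|^2\big).$$

Next let $G_2(q)=A\|a\|^2+A^3+\|w\|^2/2$, and let $S$ be the sum of the coordinates of $s$. Then
$$\begin{aligned}G_2''(q)[v]&=2A\|s\|^2+4S\langle a,s\rangle+6AS^2+\|d\|^2\\&\ge A\big(2\|s\|^2-4|S|\|s\|+6S^2\big)+\|d\|^2\ \ge\ A\|s\|^2+\|d\|^2 .\end{aligned}$$
Also, $G_2''(q)[v]=0$ when $a=0$ and $d=0$. Set
$$G=G_1+CG_2+\frac12\sum_{x\notin T}q_x^2-\frac{\gamma^2}4a_u^2 .$$
By Lemma 1, a $(4,1)$ loss implements $\ell_G$. Our estimates give
$$G''(q)[v]\ge\tfrac12(P-\gamma^2u^2)+U.$$
If the system has no solution, this is positive for all $v\neq0$ by Lemma 2. If it has one, the pair in Lemma 3(b) gives
$$G''(q)[v]=P+U-\tfrac12\gamma^2t^6<0$$
for large $M$. Section 2.1 now completes the proof. ∎

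### 4.4 Consequences and connections to two-sample tests

**Corollary 1.** At each undecidable pair $(n,m)$, the following hold.

(a) For losses that are not universally proper, no computable function of the table bounds the least $k$ at which properness fails.

(b) No recursively enumerable family of universally proper tables contains all universally strictly proper tables.

*Proof.* Properness on a given $\mathcal X_k$ is decidable by Fact 2, so a bound as in (a) would contradict Theorem 1. A family as in (b) would let us enumerate the machines that never halt. ∎

Part (b) applies to any sound method with finite, mechanically checkable certificates, including sum-of-squares identities of arbitrary degree.

Call $L$ *normalized proper* if $\bar L(p,q)\ge0$ and $\bar L(q,q)=0$ for all $p,q\in\Delta$. The unbiased squared loss of [8] is an example.

This notion has a statistical meaning. A table $\phi$ with values in $[0,1]$ is a randomized two-sample test. It is *unbiased* at a rational level $\alpha\in(0,1)$ if its rejection probability is at most $\alpha$ when $p=q$ and at least $\alpha$ otherwise. By continuity, $\phi$ is unbiased on all domains exactly when $\phi-\alpha$ is normalized proper. Conversely, any loss $L$ gives a test $\alpha+\epsilon L$ for small rational $\epsilon>0$.

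**Theorem 2.** Fix $n,m\ge1$. Normalized properness, and equivalently unbiasedness on all domains, is decidable for $(n,m)$ tables if and only if $\min(n,m)=1$ or $n=m=2$.

The proof is in Appendix B.1. At $(2,2)$, normalization eliminates all moments of total degree above two, including the sum $\sum_Tq_xv_x^2$ that we used to encode integers.

## 5 Losses Without Labels

With a single label, a pattern loss sees only which draws coincide. Different unknowns can then be encoded by atoms of different sizes, at the cost of more draws.

**Theorem 3.** There is an absolute constant $n_0$ such that universal properness with a single label is undecidable at both $(n_0,1)$ and $(2,n_0)$. This remains true under the promise that the loss is either universally strictly proper or not universally proper.

The proof is in Appendix B.2. It combines a rounding argument with a reduction from nonnegativity to convexity that raises the degree by only two.

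## 6 Discussion

**Approximate properness.** Our impossibility results concern exact properness on domains of unbounded size. Checking one domain does give an approximate guarantee on all of them.

**Claim 2.** If a pattern loss with values in $[0,1]$ is proper on $\mathcal X_k$, then $D_L(p,q)\ge-(n+m)^2/k$ for all $p,q\in\Delta$.

*Proof.* Map each point independently to a uniformly random point of $\mathcal X_k$ with the same label. Let $p',q'$ be the images of $p,q$. The pattern of the draws changes with probability at most $\binom{n+m}2/k$. Hence $|\mathbb E\,D_L(p',q')-D_L(p,q)|\le2\binom{n+m}2/k$, while $D_L(p',q')\ge0$ always. ∎

For fixed $n\ge2$ and $m\ge1$, the order $1/k$ is optimal. This follows by taking $\theta=2/k$ in Claim 1 and rescaling.

**Future work.** The thresholds in Theorems 1 and 2 are exact, but we have not determined the least $n_0$ in Theorem 3. We also do not know the least number of labels that makes $(2,2)$ undecidable. Since no effective family of constructions is complete, it would be useful to identify large decidable families that contain the losses used in practice.

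## Broader Impacts

This work is theoretical. The losses in our reductions are artificial, and the results cast no doubt on losses already proved proper. They do show that a general tool for verifying evaluation losses must restrict the loss, fix the domain, allow approximation, or sometimes give no answer.

# Appendix

## A Results from Logic

**Fact 1** (Davis–Putnam–Robinson–Matiyasevich; see [4]). There are a constant $r$ and an algorithm that converts a Turing machine into a finite system of integer equations of degree at most two in $r$ unknowns. The system has a solution in $\mathbb N^r$ if and only if the machine halts.

The usual statement gives one fixed polynomial with the machine's index as a parameter. The form above follows by Skolem's device of introducing an unknown for each intermediate product.

**Fact 2** (Tarski [14]). The truth of first-order sentences over $\mathbb R$, built from polynomial equations and inequalities with rational coefficients, is decidable.

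## B Omitted Proofs

### B.1 Proof of Theorem 2

The problem is unchanged by exchanging $p$ and $q$. The function $D$ in (3) has bidegree at most $(2,3)$ and vanishes at $p=q$. It is nonnegative exactly when the system has no solution. By Lemma 1, the problem is undecidable at $(2,3)$, at $(3,2)$, and at all larger pairs.

If $n=1$, Section 3.3 shows that a normalized proper loss has zero gap. So the condition is $\bar L\equiv0$, which is a finite coefficient check. The case $m=1$ is symmetric.

Now let $n=m=2$, and symmetrize $L$ within each sample. Stationarity and the identity $\bar L(q,q)=0$ are necessary and can be checked on coefficients, so assume both.

*Only moments of total degree at most two are needed.* Euler's identity gives $\sum_xq_xg_x(q)=2\bar L(q,q)=0$. By stationarity, every $g_x$ therefore vanishes. Let $\Lambda$ be the four-linear form with coefficients $L$. We have shown that $\Lambda(\cdot,q;q,q)=0$, and polarization yields
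$$\Lambda(v_1,v_2;v_3,v_4)+\Lambda(v_1,v_3;v_2,v_4)+\Lambda(v_1,v_4;v_2,v_3)=0 .$$
Hence $\Lambda(p,p;q,q)=\Lambda(q,q;p,p)=-2\Lambda(p,q;p,q)$. Put $\omega_{xy}=p_xq_y-q_xp_y$. Expanding, as in the classical algebra of curvature tensors, gives
$$3\bar L(p,q)=\sum_{x,x',y,y'}L(x,x';y,y')\,\omega_{xy}\,\omega_{x'y'} .$$

By inclusion–exclusion, $L$ is a computable rational combination of indicators of the following kind. The four positions are partitioned into blocks, and the entries in each block are required to coincide and have a specified label. Different blocks are not required to differ.

A block of size at least three forces $x=y$ or $x'=y'$, so that indicator contributes zero to the sum. For the other indicators, expanding $\omega_{xy}\omega_{x'y'}$ gives products of moments of total degree at most two. Writing $\xi_x=(p_x,q_x)^\top$, we conclude that $\bar L$ is a computable polynomial $\Psi$ in the entries of
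$$\mu_c=\sum_{x\in c}\xi_x,\qquad\Gamma_c=\sum_{x\in c}\xi_x\xi_x^\top\qquad(c\in\mathcal K).$$

*These moments have a finite description.* Let $\mathcal S$ consist of the tuples $(\mu_c,\Gamma_c)_c$ with $\sum_c\mu_c=(1,1)^\top$ such that, for each $c$, some $\zeta_1,\dots,\zeta_5\in\mathbb R_{\ge0}^2$ satisfy
$$\sum_i\zeta_i\le\mu_c\ \text{ coordinatewise},\qquad\sum_i\zeta_i\zeta_i^\top=\Gamma_c .$$

Every tuple arising from distributions lies in $\mathcal S$. Indeed, the pairs $(\xi_x,\xi_x\xi_x^\top)$ lie in a five-dimensional space. By Carathéodory's theorem for cones, there are weights $\lambda_x\ge0$ for $x\in c$, at most five of them nonzero, with $\sum\lambda_x\xi_x=\mu_c$ and $\sum\lambda_x\xi_x\xi_x^\top=\Gamma_c$. The vectors $\sqrt{\lambda_x}\,\xi_x$ then qualify, because $\sqrt{\lambda_x}\le(1+\lambda_x)/2$.

Conversely, each point of $\mathcal S$ is a limit of tuples arising from distributions. Use the five atoms in each label, spread the leftover $\mu_c-\sum_i\zeta_i$ over $M$ further points, and let $M\to\infty$.

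Thus $\bar L\ge0$ on $\Delta\times\Delta$ if and only if $\Psi\ge0$ on $\mathcal S$. Fact 2 decides this. ∎

### B.2 Proof of Theorem 3

Write $\pi_j=\sum_xq_x^j$. Undecidability of inequalities in a single family of power sums, proved by rounding, is due to Debus and Schabert [5]. We need a version on the simplex with bounded degree, so we include a proof.

Let $f=\sum_jf_j^2$ for the system in Fact 1. It has degree at most four. We may assume $f(0)\ne0$, since otherwise the reduction can output a fixed improper loss.

**Lemma 4.** One can compute a rational polynomial $F$ in $\pi_2,\dots,\pi_{2r+2}$, of degree at most $16(2r+1)$ in $q$, with the following property. If $f$ has no root in $\mathbb N^r$, then $F>0$ on $\Delta$. Otherwise $F(q)<0$ for some $q\in\Delta$.

*Proof.* Let $V(z)=\prod_{l=0}^r(z-l)^2$. For $1\le i\le r$, let $h_i$ be the polynomial of degree at most $2r+1$ with $h_i(l)=\mathbf 1\{l=i\}$ and $h_i'(l)=0$ for $l=0,\dots,r$. Let $[z]$ denote a nearest element of $\{0,\dots,r\}$ to $z$. There is an integer $c\ge1$, depending only on the constant $r$, such that
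$$\big|h_i(z)-\mathbf 1\{[z]=i\}\big|\le cV(z)\qquad(z\ge0).$$
This holds because the left side vanishes to second order at every zero of $V$, and $\deg h_i<\deg V$.

Put
$$\nu_i=\sum_xh_i(q_x/\pi_2),\qquad Z=c\sum_xV(q_x/\pi_2),\qquad N_i=\#\{x:[q_x/\pi_2]=i\}.$$
Then $|\nu_i-N_i|\le Z$ and $N_i\le2/\pi_2$. With $B_f\ge1$ the sum of the absolute values of the coefficients of $f$, define
$$\eta=4B_f(3/\pi_2)^3Z,\qquad\tilde F=f(\nu)^2+2\eta-\tfrac12 .$$

Suppose $f$ has no root. If $Z>1$, then clearly $\tilde F>0$. Otherwise $\nu$ and $N$ lie in $[-3/\pi_2,3/\pi_2]^r$, so $|f(\nu)-f(N)|\le\eta$. Since $|f(N)|\ge1$, we get $f(\nu)^2\ge1-2\eta$ and $\tilde F\ge1/2$.

Suppose instead that $N^*\ne0$ is a root, and let $t=1/\sum_ii^2N_i^*$. Give $q$ exactly $N_i^*$ atoms of mass $it$ for each $i$. Their total mass is at most one. Spread the remainder over $M$ points. As $M\to\infty$, we have $\pi_2\to t$ and $\pi_j/\pi_2^j\to\sum_iN_i^*i^j$ for $j\ge2$. Since $z^2$ divides $V$ and each $h_i$, it follows that $\nu\to N^*$ and $Z\to0$. Hence $\tilde F\to-1/2$.

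Finally, let $e_0=8(2r+1)$. Each monomial of $\tilde F$ has the form $\pi_2^{-e}\prod_l\pi_{j_l}$, with $2\le j_l\le 2r+2$ and $\sum_lj_l\le e\le e_0$. So $F=\pi_2^{e_0}\tilde F$ is a polynomial of degree at most $2e_0$ in $q$, with the same sign as $\tilde F$. ∎

*Proof of Theorem 3.* Take $n_0=16(2r+1)+2$. For $(2,n_0)$, apply Lemma 1 to $F(q)\big(\|p\|^2-2\langle p,q\rangle\big)$. Its gap is $F(q)\|p-q\|^2$, so Lemma 4 gives the result.

For $(n_0,1)$, integrate $F/2$ term by term in the variable $\pi_2$ to obtain a polynomial $\Phi(\pi_2,\dots,\pi_{2r+2})$. Its degree in $q$ is at most $n_0$. Writing $\Phi_j$ and $\Phi_{ij}$ for partial derivatives in the power sums,
$$\Phi''(q)[v]=F(q)\|v\|^2+\sum_{j\ge3}j(j-1)\Phi_j\sum_xq_x^{j-2}v_x^2+\sum_{i,j\ge2}ij\,\Phi_{ij}\Big(\sum_xq_x^{i-1}v_x\Big)\Big(\sum_xq_x^{j-1}v_x\Big).$$
All power sums lie in $[0,1]$, and $(\sum_xq_x^{j-1}v_x)^2\le\sum_xq_xv_x^2$ for $j\ge2$. So the last two sums together have absolute value at most $C\sum_xq_xv_x^2$, for an integer $C$ computable from the coefficients of $\Phi$.

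Let $G=\Phi+C\pi_3$. Then $G''(q)[v]\ge F(q)\|v\|^2$, with equality when $v$ is supported outside the support of $q$. Nonzero directions of that kind exist for every $q\in\Delta$. By Section 2.1 and Lemma 1, the $(n_0,1)$ loss implementing $\ell_G$ is universally strictly proper if $f$ has no root, and is not universally proper otherwise. ∎
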